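# Finite-time stabilization of linear systems by static feedback with a positive delay margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every controllable linear system of order $n\ge2$, with any number of inputs, is shown to admit a continuous static state feedback with two properties. Without perturbations, the closed loop is globally finite-time stable and hyperexponentially stable. Under arbitrary time-varying delays or sampling intervals below a positive threshold, it remains globally asymptotically stable. The gain from noise and disturbances is linear without delay, and linear up to a logarithmic factor with delay. For $n=1$, no finite-time or hyperexponential continuous static feedback has a positive delay margin. The result is an existence theorem. The settling time is finite at every point, is necessarily discontinuous at the origin, and is not claimed to be locally bounded.

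## I. Introduction

Finite-time controls have an infinite gain at the origin, and a small delay usually turns this gain into a persistent oscillation. For homogeneous designs, including the Implicit Lyapunov Function controls of [1], delays and sampling leave a residual error whose size is a power of the delay [2]. Zimenko, Efimov and Polyakov [3] asked whether better robustness and discretization properties can be obtained by settling for hyperexponential convergence. Their simulations favor a hyperexponential control over its finite-time counterpart, and they left the analysis open.

This paper considers the question over all continuous static feedbacks: *which linear plants can be stabilized faster than exponentially while keeping a positive delay margin?* Among controllable plants, the answer is all those of order at least two. The answer is the same for finite-time and for hyperexponential stabilization.

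Known remedies give the controller more information. Consistent discretization uses the sampling step [4], and the feedback of [5] uses the initial state. The recent fixed-time designs [6], [7] tolerate large unknown delays, but store past measurements. The feedback constructed here depends only on the latest measurement.

The proof has two parts. First, a class of feedbacks with a positive delay margin is identified. Their large gain acts in one direction only, as a brake of size (velocity)²/(distance). Two-sided damping of this form was proposed for second-order systems by Ruderman [8]; see also [9]. Second, a finite-time feedback is found in this class. In odd dimensions every scale-invariant candidate leaves an exponential trajectory (Remark 2). This obstruction is overcome by using $\ln|x|$ as a clock and changing, from one scale to the next, which trajectories are slow.

Section II fixes the notation. Section III states the main result and proves its negative part. Sections IV and V give the robustness analysis and the design when $A$ is not a multiple of the identity. Section VI treats the remaining case.

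## II. Preliminaries

### A. Notation

- $|\cdot|$ is the Euclidean norm, and $a^\pm=\max\{\pm a,0\}$.
- $\bar x=(x_1,\dots,x_{n-1})$ for $x\in\mathbb R^n$.
- $e_i$ are the basis vectors, and $J$ is the upper shift matrix of the appropriate size.
- A *disc* is a smoothly embedded closed ball of full dimension.
- $C$ denotes a positive constant that may change from line to line.
- $\Omega(r)=r\,(4+\ln(1+1/r))^4$ and $\Omega(0)=0$.

The function $\Omega$ is increasing and subadditive, and $\Omega(e^{-t}r)\le Ce^{-t/2}\Omega(r)$ for $t\ge0$. Differential inequalities hold almost everywhere.

### B. Stability definitions

Consider the closed loop

$$\dot x=Ax+Bk(\hat x)+w(t),\qquad \hat x(t)=x(t-d(t))+\xi(t),\tag{1}$$

where $x\in\mathbb R^n$, $k$ is continuous and $k(0)=0$. The delay, noise and disturbance are measurable and satisfy
$$0\le d\le\tau,\qquad |\xi|\le\varepsilon,\qquad |w|\le\varepsilon .$$
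The initial function $\varphi\in C([-\tau,0],\mathbb R^n)$ has supremum norm $\|\varphi\|$. Zero-order hold with arbitrary sampling intervals of length at most $\tau$ is the case $d(t)=t-t_i$. The *nominal* system has $d=0$ and $\xi=w=0$.

**Definition 1** [10], [3]. *A Lyapunov stable nominal system is*

- *globally finite-time stable if every solution reaches the origin at a finite time $T(x_0)$;*
- *globally hyperexponentially stable if $|x(t)|=O(e^{-\alpha t})$ for every $\alpha>0$, uniformly on bounded sets of initial states;*
- *hyperexponentially stable of degree 1 if on each such set $|x(t)|\le C\exp(-\alpha_1e^{\alpha_0t})$ for some $\alpha_0,\alpha_1>0$.*

*The local notions restrict $x_0$ to a neighborhood of the origin.*

**Definition 2.** *The feedback has a positive delay margin if, for some $\tau>0$ and $\varepsilon=0$, the origin of (1) is asymptotically stable, with a neighborhood of attraction common to all admissible $d$.*

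### C. Two classical results

*Heymann's lemma* [11]. If $(A,B)$ is controllable and $Bg\ne0$, then $(A+BF,Bg)$ is controllable for some $F$.

*Disc theorem* [12, Ch. 8, §3]. In an open ball of $\mathbb R^l$, any ordered pair of disjoint discs can be carried onto any other by a compactly supported smooth isotopy. For $l=1$, the two pairs must be in the same order.

## III. Main result

**Theorem 1.** *Let $(A,B)$ be controllable and $n\ge2$. There exist a continuous feedback $k$ and constants $\tau_0,C>0$ with the following properties.*

1. *The nominal system is globally finite-time stable and globally hyperexponentially stable. If $A$ is not a multiple of the identity, it is hyperexponentially stable of degree 1.*
2. *For $0\le\tau\le\tau_0$, every solution of (1) exists for all $t\ge0$ and satisfies*
$$|x(t)|\le Ce^{-t/2}\big(\|\varphi\|+\tau\Omega(\|\varphi\|)\big)+C\big(\varepsilon+\tau\Omega(\varepsilon)\big).\tag{2}$$

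**Remark 1.** The function $\Omega$ cannot be replaced by a linear one. For $\varphi=0$, $d=\tau$ and constant noise $\xi$, the input on $[0,\tau]$ is $k(\xi)$. A linear bound would thus force $|Bk(x)|\le C|x|$, which excludes hyperexponential convergence.

The next statement shows that the condition $n\ge2$ is necessary, and explains why the usual finite-time controls fail.

**Proposition 1.** *A continuous feedback has no positive delay margin in either of the following cases:*

*(a) $n=1$ and the nominal system is locally finite-time or hyperexponentially stable;*

*(b) the nominal system is locally finite-time stable and $T(x_0)\to0$ as $x_0\to0$.*

*Proof.* Fix $\tau>0$.

(a) Near the origin, $Ax+Bk(x)$ has the sign of $-x$. Let $\mu_\pm(\sigma)$ be the value of $|Ax+Bk(x)|/|x|$ at $x=\pm e^{-\sigma}$. The travel times $\int^\sigma d\sigma/\mu_\pm$ are both $o(\sigma)$. Hence $\mu_+$ and $\mu_-$ tend to infinity along a common sequence.

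For the corresponding small $R=e^{-\sigma}$, holding $k(R)$ moves the state from $R$ to $-R$ in time less than $\tau$. Holding $k(-R)$ moves it back. This gives periodic solutions of arbitrarily small amplitude.

(b) Given a small $\theta$, take any $R$ so small that $T\le\theta$ on the sphere $|x|=R$. A nominal solution from this sphere has speed at least $R/(2\theta)$ at some point of the ball $|x|\le R/2$. Hold the control at that point.

While $|x|\le R$, the velocity has a component of at least $R/(2\theta)-2\|A\|R$ in a fixed direction. For small $\theta$, the state therefore returns to the sphere in time less than $\tau$. Repeat this cycle. Its duration is bounded below because $k$ is bounded on the ball, so the resulting solution does not converge. ∎

## IV. Robustness analysis

### A. Reduction to a bound on the velocity

It suffices to prove (2) for $\varepsilon>0$ and $0<\tau\le1$, since the other cases follow by passing to the limit. Put
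$$f(t)=\varepsilon+\|\varphi\|e^{-t^+},\qquad S(t)=\max_{0\le t_1\le t}e^{t_1-t}|x(t_1)|,\qquad \eta=|\hat x-x|+|w|.$$

**Lemma 1.** *Suppose that for all small $\tau$, with $C$ independent of $\tau$, the solutions of (1) satisfy*
$$\tfrac{d}{dt}|x|\le-|x|\quad\text{whenever }|x|\ge C\eta,\tag{3}$$
$$|\dot x|\le C\,(S+\Omega(f)).\tag{4}$$
*Then assertion 2 of Theorem 1 holds.*

*Proof.* Integrating (4) over the delay interval gives $\eta\le Cf+C\tau(S+\Omega(f))$. The term $Cf$ covers any part of that interval lying before $t=0$. By (3),
$$S(t)\le C\max_{0\le t_1\le t}e^{t_1-t}\big(f(t_1)+\tau\Omega(f(t_1))\big)+C\tau S(t).$$
For small $\tau$ the last term is absorbed. The properties of $\Omega$ give (2), which also excludes finite escape. ∎

### B. Normal form

Until Section VI, $A$ is not a multiple of the identity.

We may assume that $\operatorname{rank}B<n$. Otherwise, choose a nonzero row vector that is not a left eigenvector of $A$, and restrict $Bu$ to its kernel. The Hautus test shows that controllability is preserved.

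The range of $B$ is then not $A$-invariant. So there are a row vector $s$ and a vector $g$ with $sB=0$ and $sABg=1$. For any $c>0$, Heymann's lemma and pole placement provide $F$ and coordinates in which
$$A+BF=J-cI,\qquad Bg=e_n .$$
In these coordinates $se_n=0$ and $se_{n-1}=1$. With $k(x)=Fx+gv(x)$, system (1) becomes
$$\dot x=Jx-cx+e_nv(\hat x)+BF(\hat x-x)+w .\tag{5}$$
The delayed measurement does not enter the derivative of $sx$:
$$|s\dot x|\le|x_n|+C_s(|\bar x|+\varepsilon).\tag{6}$$

Fix $0<\delta\le0.1/\max\{1,C_s\}$ and $M\ge4$. Define
$$r=x_n^-,\qquad N(x)=|sx|+(|\bar x|+\delta x_n)^+,$$
$$\lambda(r)=(M+\ln(1+1/r))^2,\qquad \omega(r)=r\lambda(r),\qquad b(x)=\min\{r^2/N,\ \omega(r)\},$$
with $b=0$ when $r=0$. Note that $\tfrac12\le r\omega'(r)/\omega(r)\le1$.

### C. A class of feedbacks with a positive delay margin

Consider the conditions

- **C1)** $v\ge-C_1|x|$ everywhere, and $v\le C_1|x|$ where $r\le|\bar x|$;
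- **C2)** $|v|\le C_2(|x|+b(x))$;
- **C3)** $v\ge0.9\,b(x)$ where $r\ge q_0N$.

They are preserved by pointwise convex combinations.

**Theorem 2.** *Let $C_1\ge1$ and $c=C_1+3$, and fix $\delta$ and $q_0$. For all sufficiently large $M$, every continuous $v$ satisfying C1)–C3), with any $C_2$, yields assertion 2 of Theorem 1.*

*Proof.* Let $\eta\le|x|/4$. If $r(\hat x)>|\bar{\hat x}|$, then $x_n<0$. Hence C1) gives $x_nv(\hat x)\le C_1|x||\hat x|$ in all cases. By (5),
$$\tfrac d{dt}|x|\le-2|x|+C\eta,\tag{7}$$
which implies (3). It remains to prove (4).

Let $K\ge1$ be a Lipschitz constant of $N$. Along a solution put
$$\rho=N(x)+Kf,\qquad q=r/\rho,\qquad \beta=\min\{r^2/\rho,\ \omega(r)\},\qquad t_d=t-d(t).$$
Then $|\bar x|\le\rho+\delta r$ and $|x|+f\le C(1+q)\rho$. For $t\le0$ we have $q\le1$ and $Kf(0)\le\rho\le2Kf(0)$.

Choose a large threshold $q_1\ge q_0+100$, depending only on the matrices, $\delta$ and $q_0$. Require $M^2\ge q_1$, so that $\beta\ge q_1r$ whenever $q\ge q_1$.

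*Step 1: decomposition of the velocity.* Along any direction of the cone
$$\mathcal H=\{h:\ sh=0,\ |\bar h|\le\delta h_n\},$$
$r$ does not increase and $N$ does not decrease.

Suppose $q(t_d)>q_1$. Then $r(\hat x)\ge(1-1/q_1)r(t_d)$, $N(\hat x)\le\rho(t_d)$ and $|\hat x|\le3r(t_d)$. Condition C3) applies at $\hat x$, and for large $q_1$ it gives
$$v(\hat x)\ge0.88\,\beta(t_d),\qquad |BF\hat x|\le\tfrac\delta4\,v(\hat x).\tag{8}$$
Thus $\dot x=h+\Delta$, where $h=e_nv(\hat x)+BF\hat x\in\mathcal H$ and $\Delta=Ax+w$.

Suppose $q(t_d)\le q_1$. Take $h=e_nv(\hat x)^+\in\mathcal H$. By C1), the remainder $\Delta=\dot x-h$ satisfies $|\Delta|\le C(|x|+f+\rho(t_d))$.

*Step 2: the high-gain region is entered slowly.* For small $\tau$ we claim that
$$q(t_1)\le q_1,\quad t_1\le t\le t_1+\tau\quad\Longrightarrow\quad q(t)<2q_1,\quad \rho(t)>\rho(t_1)/4 .\tag{9}$$
Consider the first $t$ at which (9) fails; it is positive. Before that time, Step 1 and (9) give $|\Delta|\le C\rho$ wherever $q\le2q_1$. At such times,
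$$\dot r\le C\rho,\qquad \dot\rho\ge-C\rho,\qquad \dot q\le C.\tag{10}$$
Integrating from $t_1^+$ gives $q(t)\le q_1+C\tau$ and $\rho(t)\ge\frac12e^{-C\tau}\rho(t_1)$. For small $\tau$ this contradicts the failure. So (9) holds, and (10) holds wherever $q\le2q_1$.

*Step 3: in the high-gain region $\beta$ decreases.* For small $\tau$ we claim that
$$q(t)\ge2q_1,\quad t-\tau\le t_1\le t\quad\Longrightarrow\quad \beta(t_1)>0.85\,\beta(t).\tag{11}$$
Take a time with $q\ge2q_1$ before the first failure of (11). By (9), $q(t_d)>q_1$. So (8) applies, $v(\hat x)\ge0.74\beta\ge0.74q_1r$, and $|\Delta|\le Cr$ with $C$ independent of $q_1$. For large $q_1$,
$$\dot r\le-(1-\tfrac\delta4)v(\hat x)+Cr\le-0.7\beta,$$
$$\tfrac d{dt}(|\bar x|+\delta x_n)\ge\tfrac\delta2v(\hat x)-Cr\ge0 .$$
Together with (6), the second inequality gives $\dot\rho\ge-1.1r-C\rho\ge-1.2r$.

Where $\beta=r^2/\rho$, we obtain $\dot\beta/\beta\le-1.4q+1.2q$. Where $\beta=\omega(r)$, we obtain $\dot\beta/\beta\le-0.35q_1$. In both cases
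$$\dot\beta\le-\beta .\tag{12}$$

Now let $t$ be the first failure time of (11). By (9), $q>q_1$ on $[t-\tau,t]$. On that interval (10) and (12) give $\dot\beta\le C\beta$. Hence $\beta(t)\le e^{C\tau}\beta(t_1)$, a contradiction for small $\tau$.

Thus (12) holds wherever $q\ge2q_1$. Since $\beta\le2q_1|x|$ wherever $q\le2q_1$, it follows that $\beta\le2q_1S$ for $t\ge0$. For $t\le0$ we have $\beta\le f$.

*Step 4: the measured value.* Evaluate $r,N,\rho,\beta,f$ at $t_d$. If $N\ge2Kf$, then $N(\hat x)\ge\rho/3$, and so $b(\hat x)\le C(\beta+\omega(f))$.

Otherwise $\rho\le3Kf$, and we use $b(\hat x)\le\omega(r)+\omega(f)$. Either $\omega(r)=\beta$, or $r\le f$, or
$$\omega(r)\le r\lambda(f)\le r^2/f+f\lambda(f)^2\le3K\beta+C\Omega(f).$$
In every case $b(\hat x)\le C(\beta+\Omega(f))$. Now C2) and Step 3 give (4), and Lemma 1 applies. ∎

**Remark 2.** Let $n$ be odd. Suppose $v$ satisfies C1), is positively homogeneous of degree one, and is continuous on $\{x_n\ge0\}$. Then $v(1,\mu,\dots,\mu^{n-1})=O(1+|\mu|^{n-1})$, so this function equals $\mu^n$ for some real $\mu$. The corresponding ray is invariant and carries an exponential solution. A finite-time design must therefore depend on the scale outside the high-gain region as well.

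## V. Finite-time control design

### A. Rearranging trajectories by a small control

Approximating diffeomorphisms by feedback flows is a familiar idea; see [13] for driftless systems. Here it must be done in a fixed time and with a small control.

**Lemma 2.** *Consider $d\zeta/d\vartheta=J\zeta+e_l\nu$ in $\mathbb R^l$. For every $\delta_0>0$ there is an open ball $Q$ centered at $0$ with the following property. Let $(U_1,U_2)$ and $(W_1,W_2)$ be pairs of disjoint discs in $Q$, in the same order if $l=1$. Then there is a smooth feedback $\nu(\vartheta,\zeta)$, $\vartheta\in[0,3]$, such that $|\zeta|,|\nu|<\delta_0$ along all solutions from $\overline Q$, and whose flow map $\Psi$ satisfies*
$$\Psi(U_1)\subset\operatorname{int}W_1,\qquad W_2\subset\Psi(\operatorname{int}U_2).\tag{13}$$

*Proof.* By the disc theorem, (13) is satisfied by the time-one map $\Psi_0$ of a time-dependent vector field compactly supported in $Q$. The inclusions persist under small uniform perturbations, the second one by degree theory.

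First ignore the bounds. Let $\mathcal G$ be the set of locally uniform limits of feedback flow maps over time intervals whose lengths tend to zero. It is closed under composition and locally uniform limits.

We claim that $\mathcal G$ contains the flows of all fields $a(\zeta)e_i$, where $a$ is linear, or smooth with compact support. For $i=l$, apply $\nu=a/\theta$ for a time $\theta\to0$.

Suppose the claim holds for all indices above $i$. Then $\mathcal G$ contains the map $D_R$ that multiplies these coordinates by $R$, and its inverse. So it contains
$$L=\lim_{R\to\infty}D_R^{-1}e^{J/R}D_R=I+e_ie_{i+1}^\top .$$
The product $L(I-e_{i+1}e_i^\top)L\in\mathcal G$ is a quarter-turn of the $(i,i+1)$ plane, and its inverse is its cube. Conjugation by it proves the claim for $i$.

By the product formula for flows, $\Psi_0\in\mathcal G$. Fix a feedback of duration at most $1/2$ whose flow map $\Psi$ satisfies (13) and $\Psi(\overline Q)\subset2Q$.

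To obtain the bounds, we shrink the picture first. Given $\kappa>0$ and $0<\theta\le3$, place the poles at $(\ln\kappa+2\pi\mathrm i m)/\theta$, where $m$ runs over a symmetric set of $l$ distinct integers. The time-$\theta$ map is $\kappa I$. By time scaling,
$$|\zeta|,\,|\nu|\le C_\kappa\theta^{-l}|\zeta(0)|.$$
Now perform four operations in succession.

1. Use $\kappa=2^{-l}$ with $\theta=2^{-1},\dots,2^{-j}$.
2. Apply the feedback for $\Psi$, conjugated by the homothety of ratio $2^{-lj}$.
3. Use $\kappa=2^l$ with $\theta=2^{-j},\dots,2^{-1}$.
4. Use $\kappa=1$ for the remaining time, which exceeds $1/2$.

The total map is $\Psi$. In operations 1, 3 and 4, the state and control are bounded by $C\operatorname{diam}Q$, with $C$ depending only on $l$. This determines $Q$. In operation 2 they tend to zero as $j\to\infty$. Finally, smooth the switchings over sufficiently short intervals. ∎

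### B. The design

**Theorem 3.** *There are $C_1$, $\delta$ and $q_0$ such that, for $c=C_1+3$ and all sufficiently large $M$, some continuous $v$ satisfies C1)–C3) and makes*
$$\dot x=Jx-cx+e_nv(x)\tag{14}$$
*globally finite-time stable and hyperexponentially stable of degree 1.*

*Proof.* The constants are chosen in this order. The numbers $c_1,c_2,p$ and the function $\psi$ below depend only on $n$. They determine $C_1\ge6$, hence $c$ and $s$. Then come $\delta$ and $q_0$, and $M$ is last. The symbol $o(1)$ refers to $M\to\infty$, uniformly in $x$.

Let $\sigma=-\ln|x|$, and let $\Sigma_\sigma$ be the corresponding sphere. By (7), any control satisfying C1) gives $\dot\sigma\ge2$. Our feedback will be smooth outside the origin, so its trajectories define diffeomorphisms between these spheres. Continuity at the origin follows from C2).

*Step 1: a base feedback.* Put
$$v_*=\max\Big\{2x_n,\ 2|\bar x|,\ \min\Big\{\frac{3r^2}{|\bar x|}+\frac{r^2}{N},\ \omega(r)\Big\}\Big\},$$
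where the inner minimum is zero if $r=0$. Choose $v_0$, smooth outside the origin, such that $v_*\le v_0\le v_*+|x|$, and $v_0=2x_n$ on the cone $x_n\ge\frac32|\bar x|$. Since $|\bar x|-\delta r\le N\le C|\bar x|$ for $x_n\le0$, this feedback satisfies C1)–C3).

In the zone $\mathcal Z=\{r>0,\ |\bar x|\le3r/\lambda(r)\}$, both $v_0/r$ and $\dot\sigma$ equal $\lambda(r)+O(1)$. From now on $\lambda$ without an argument means $\lambda(|x|)$. Set $Z_i=\lambda^{n-i}x_i/r$ for $i<n$. Since $0\le d\ln\lambda/d\sigma\le2/M$, in $\mathcal Z$ we have
$$\frac{dZ}{d\sigma}=(I+J)(Z-Z^*)+o(1)(1+|Z|),\qquad Z^*_i=(-1)^{n-1-i}.\tag{15}$$
The symmetric part of $I+J$ is positive definite. So a ball of radius $o(1)$ around $Z^*$ is backward invariant. A limit of backward solutions gives a trajectory $P$ with $Z=Z^*+o(1)$ for all $\sigma\ge0$. This is a fast repelling trajectory.

For a small $c_1$, define the disc
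$$O_\sigma=\{x\in\Sigma_\sigma:\ r>0,\ |Z-Z^*|\le c_1\},$$
and the complementary disc $O^c_\sigma=\Sigma_\sigma\setminus\operatorname{int}O_\sigma$. Let $\mathcal K$ be the ray through $(1,2,\dots,2^{n-1})$.

> **(A)** For any fixed conic neighborhood of $\mathcal K$ and any $\sigma\ge0$, all trajectories from $O^c_\sigma$ lie in that neighborhood beyond the level $\sigma+C\ln(M+\sigma)$.

To prove (A), follow a trajectory through four regions.

- In $\mathcal Z$ we have $|Z|\le C\lambda^{n-2}$, while $|Z-Z^*|$ grows exponentially in $\sigma$ by (15). So the trajectory leaves $\mathcal Z$ within the stated range.
- Where $3/\lambda(r)\le|\bar x|/r\le1$, we have $v_0\ge3r^2/|\bar x|$. Hence $\frac d{dt}\ln(|\bar x|/r)\ge v_0/(2r)\ge\dot\sigma/C$. Since $\lambda(r)$ increases, the trajectory cannot return to $\mathcal Z$, and it reaches $|\bar x|=r$ within the stated range.
- For $y=x_n/|\bar x|\in[-1,\frac32]$, we have $\dot y\ge2\max\{1,y\}-|y|\sqrt{1+y^2}>0.1$, and $\dot\sigma$ is bounded.
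- The cone $x_n\ge\frac32|\bar x|$ is invariant, and the system is linear there. Directions converge uniformly to the dominant eigenvector, which spans $\mathcal K$.

*Step 2: local modifications.* Given $\Lambda>0$, introduce $\vartheta=-\ln|x_1|+\text{const}$ and define $z$ by $\dot\vartheta=\Lambda e^z$. Let primes denote derivatives in $\vartheta$. Put $X_i=x_i/(x_1\Lambda^{i-1})$, with $x_{n+1}=v$. Then (14) reads
$$X_1=1,\qquad X_{i+1}=e^z(X_i'-X_i)+(c/\Lambda)X_i .\tag{16}$$
This recursion is triangular, and $\partial X_i/\partial z^{(i-2)}=-e^{(i-1)z}\ne0$. So $\vartheta$ and $\zeta=(z,\dots,z^{(n-2)})$ are local coordinates, and $\nu=z^{(n-1)}$ is an invertible affine function of $v$. In these coordinates (14) is the chain of Lemma 2, with $l=n-1$.

Near $P\cap\Sigma_\sigma$, take $\Lambda=\lambda(e^{-\sigma})$ and $\operatorname{sign}x_1=(-1)^n$. There is $\delta_0=\delta_0(n)$ such that, for large $M$ and $|\zeta|,|\nu|\le\delta_0$, every $X_i$ is within one percent of $(-1)^{i-1}$. In this region, between $\Sigma_\sigma$ and $\Sigma_{\sigma+5}$,
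$$N=(1+o(1))x_{n-1},\qquad 0.95<vN/r^2<1.05,\qquad 0.95<v/(\lambda r)<1.05 .$$
So C1)–C3) hold and $\dot\sigma\ge\lambda/2$. Choose the constant in $\vartheta$ so that the region $0\le\vartheta\le3$, $|\zeta|\le\delta_0$ lies between the levels $\sigma+\frac12$ and $\sigma+\frac92$.

As $M\to\infty$, the change of variables $\zeta\mapsto Z$ tends to a fixed local diffeomorphism taking $0$ to $Z^*$. By (15), we can therefore choose $c_1=c_1(n)$ so that the base flow embeds $O_\sigma$ into $\{0\}\times Q$, and the backward base flow embeds $O_{\sigma+5}$ into $\{3\}\times Q$.

Apply Lemma 2 and blend its feedback with $v_0$ by a cutoff. The cutoff is supported where $|\zeta|,|\nu|<\delta_0$. It equals one near the trajectories from $\overline Q$, except on short intervals at $\vartheta=0$ and $\vartheta=3$. This preserves (13) and C1)–C3), and proves the following.

> **(B)** Let $U_1,U_2\subset O_\sigma$ and $W_1,W_2\subset O_{\sigma+5}$ be pairs of disjoint discs, in the same order if $n=2$. One can modify $v_0$ strictly between the two spheres so that the image of $U_1$ lies in $W_1$ and the image of $U_2$ contains $W_2$. The trajectories from $U_1$ satisfy $\dot\sigma\ge\lambda/2$ there.

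The same construction works near $\mathcal K$, with $\Lambda=c-2$ and $x_1>0$. Here $\delta_0$ is chosen so that $x_n>\frac32|\bar x|$ and $0<v<3|x|$, and so that $\vartheta+\ln|x|$ varies by less than $\frac12$. Since $v_0$ is linear there, the construction is independent of the scale.

> **(C)** There is a conic neighborhood $\mathcal N$ of $\mathcal K$ such that a modification strictly between $\Sigma_\sigma$ and $\Sigma_{\sigma+5}$, away from $P$, sends $\mathcal N\cap\Sigma_\sigma$ into any prescribed neighborhood of $\mathcal K\cap\Sigma_{\sigma+5}$.

*Step 3: a trajectory from $\mathcal K$ back to the fast zone.* For a large $p$, choose a smooth $\psi$ on $[-1,2)$ with
$$\psi(t)=e^{2t}\quad(t\le0),\qquad \psi(t)=(-1)^n(2-t)^p\quad(t\ge1).$$
Let $\psi$ have no zero if $n$ is even, and exactly one, simple, zero if $n$ is odd. Every positive multiple of
$$x=e^{-ct}(\psi,\dot\psi,\dots,\psi^{(n-1)}),\qquad v=e^{-ct}\psi^{(n)}\tag{17}$$
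solves (14) as an open-loop system. It starts on $\mathcal K$ and has $\bar x\ne0$. For $t\ge1$,
$$v=\frac{p-n+1}{p-n+2}\,\frac{r^2}{x_{n-1}}>0,\qquad Z_{n-1}=\frac{\lambda\,(2-t)}{p-n+2},$$
$$Z_i=Z^*_iZ_{n-1}^{\,n-i}(1+O(1/p)).$$
For large $M$, $Z_{n-1}>2$ at $t=1$, and $Z_{n-1}\to0$ as $t\to2$. Stop at the first $t\ge1$ with $Z_{n-1}=1+c_2$. For small $c_2=c_2(n)$ and large $p=p(n)$, the endpoint is interior to the disc $O$ at its level. For large $M$ the curve is disjoint from $P$.

Since $|x|$ decreases like a power of $2-t$, a curve starting at level $\sigma\ge0$ ends before the level $\sigma+C\ln(M+\sigma)$.

Conditions C1)–C3) hold strictly along this curve.

- C1) holds with a constant depending only on $\psi$, because $v>0$ and $r>|\bar x|$ for $t$ near $2$. This fixes $C_1$.
- C2) holds because, for $t\ge1$, we have $N\le Cx_{n-1}$ and $v\le\lambda r$.
- For C3), choose $t_0\in[1,2)$ with $sx\ge0.99x_{n-1}$ on $[t_0,2)$. There $v>0.9r^2/N$. Choose $\delta$ so that $|\bar x|>2\delta r$ on $[-1,t_0]$, and then $q_0$ so that $r<q_0N$ on that interval. Neither choice depends on $M$.

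View the control (17) as a function of $\sigma$, and blend it with $v_0$ in a thin neighborhood of the curve that avoids $P$. At the start it already agrees with $v_0$ on the curve. Cutting it off on a short final arc moves the endpoint arbitrarily little. We obtain a closed-loop trajectory from $\mathcal K$ to $\operatorname{int}O$, and nearby trajectories also arrive in $\operatorname{int}O$.

*Step 4: the stages.* Set $\sigma_0=0$. Given $\sigma_j$, reserve the shell between $\sigma_j$ and $\sigma_j+5$. After it, place three pieces in succession:

1. the base feedback, until (A) brings $O^c_{\sigma_j+5}$ into $\mathcal N$;
2. a modification (C);
3. the modification of Step 3.

Let $\sigma_{j+1}$ be the level where the third piece ends. Choose the target in (C) so small that its trajectories arrive close to the endpoint of the curve of Step 3. Then
$$10\le\sigma_{j+1}-\sigma_j\le C\ln(M+\sigma_j),\tag{18}$$
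and the transition map $G_j:\Sigma_{\sigma_j+5}\to\Sigma_{\sigma_{j+1}}$ satisfies
$$G_j(O^c_{\sigma_j+5})\subset\operatorname{int}O_{\sigma_{j+1}}.$$
Near $P$ the feedback is unchanged between these two levels. Consequently
$$W_2^j=G_j^{-1}(O^c_{\sigma_{j+1}})$$
is a disc in $\operatorname{int}O_{\sigma_j+5}$ that does not meet $P$. Choose a small disc $W_1^j\subset O_{\sigma_j+5}$ around the point of $P$, disjoint from $W_2^j$, whose trajectories satisfy $\dot\sigma\ge\lambda/2$ up to the level $\sigma_{j+1}$.

*Step 5: each trajectory is slow in at most two stages.* Label trajectories by their points on $\Sigma_0$. Choose pairwise disjoint discs $D_0=O_0^c,D_1,D_2,\dots$ in $\Sigma_0$, and discs $E_j$, such that

- $D_j\cup D_{j+1}\subset\operatorname{int}E_j$;
- $\Sigma_0\setminus\operatorname{int}E_j$ is a disc;
- no point belongs to more than two of the $E_j$.

After a diffeomorphism that makes $D_0$ a small round disc, a chain of shrinking round discs along a meridian has these properties.

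We fill the reserved shells inductively, maintaining the property

> **(H$_j$)** Every trajectory with label outside $D_j$ passes through $\operatorname{int}O_{\sigma_j}$.

It holds for $j=0$. Assume (H$_j$). Let $U_1$ and $U_2$ be the images on $\Sigma_{\sigma_j}$ of $\Sigma_0\setminus\operatorname{int}E_j$ and of $D_{j+1}$. They are disjoint discs in $O_{\sigma_j}$. Apply (B) with the targets $W_1^j,W_2^j$.

The image of $U_2$ covers $W_2^j$. So trajectories with labels outside $D_{j+1}$ avoid $W_2^j$, which is (H$_{j+1}$). Trajectories with labels outside $E_j$ pass through $W_1^j$, and satisfy $\dot\sigma\ge\lambda/2$ on all of $[\sigma_j,\sigma_{j+1}]$.

For $n=2$ we must check the order condition in (B). The arc $G_j(O^c_{\sigma_j+5})$ always lies on the side of $P$ where $Z_1$ is larger. Hence the cyclic order of $W_1^j$, $W_2^j$ and $O^c_{\sigma_j+5}$ does not depend on $j$. Arranging the $D_j$ around the circle in the matching direction gives the required order at every stage.

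The modifications lie in disjoint shells, so they define a feedback that is smooth outside the origin and satisfies C1)–C3).

*Step 6: convergence.* Along any trajectory $\dot\sigma\ge2$. For $\sigma\ge0$ we also have $\dot\sigma\ge(M+\sigma)^2/2$, except during at most two stages. Since $\int_0^\infty(M+\sigma)^{-2}d\sigma<\infty$, every trajectory reaches the origin in finite time. It stays there by (7).

By (18), the time from any point of the unit ball to the level $\sigma$ is at most $C+C\ln(M+\sigma)$. This gives the uniform estimate of degree 1. ∎

Theorems 2 and 3 prove Theorem 1 when $A$ is not a multiple of the identity.

## VI. The case $A=aI$

Here controllability means $\operatorname{rank}B=n$, so we may take $B=I$. No coordinate satisfies (6), and a convex cone replaces the brake. In this section put
$$\ell(x)=x_n-|\bar x|,\qquad \lambda(r)=(4+\ln(1+1/r))^{3/2},$$
$$\omega(r)=r\lambda(r),\qquad \varrho(r)=r/\lambda(r).$$
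Then $1\le r\varrho'/\varrho\le2$ and $\omega(\varrho(r))\le Cr$.

Since $n\ge2$, the unit sphere has a stereographic coordinate $y$, translated and scaled as needed, in which both $0$ and $\infty$ lie in the cap $\ell>0$, and the complement of the cap is $|y-y_0|\le1$. Let $X$ be a positive multiple of the field $\dot y=-y$, viewed as a smooth tangent field on the sphere, with $|X|\le1$. Define $k(0)=0$ and
$$k(x)=-ax+\gamma(x)\Big(-x+\tfrac18\big(|\ell(x)|+\varrho(|x|)\big)X(x/|x|)\Big),$$
$$\gamma(x)=\gamma_0\Big(1+\frac{\ell(x)^+}{\varrho(|x|)}\Big),\qquad \gamma_0=10|a|+20 .$$
This feedback is continuous, because
$$|k(x)|\le C\big(|x|+\omega(\ell(x)^+)\big).\tag{19}$$

### A. Nominal convergence

For $\theta=x/|x|$ we have
$$\dot\sigma=\gamma,\qquad d\theta/d\sigma=\tfrac18\big(|\ell(\theta)|+1/\lambda\big)X(\theta).$$
For a small $c_3>0$, the set $\mathcal B=\{\ell(\theta)\le c_3\}$ is a ball in the coordinate $y$ that does not contain $0$. Every nonconstant orbit follows a ray, so it meets $\mathcal B$ in at most one interval. Outside $\mathcal B$ we have $\dot\sigma\ge c_3\lambda$, so the total time spent there with $\sigma\ge0$ is uniformly bounded.

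Inside $\mathcal B$ we have $|\ell|\ge C^{-1}\big||y-y_0|^2-1\big|$. Along a ray, $|y-y_0|^2-1$ is a monic quadratic $\chi$ in $|y|$. The set $\{|\chi|\le h\}$ has length at most $C\sqrt h$ for every $h>0$. Hence, while $\lambda\le\Lambda$, the level $\sigma$ increases inside $\mathcal B$ by at most
$$C\int\frac{d|y|}{|\chi|+1/\Lambda}\le C\sqrt\Lambda .$$
Suppose the trajectory is in $\mathcal B$ at a large level $\sigma_*$, and take $\Lambda=\lambda(e^{-2\sigma_*})$. It then leaves $\mathcal B$ before the level $\sigma_*+C\sigma_*^{3/4}<2\sigma_*$.

Every solution therefore reaches the origin in finite time. The time from the unit ball to the level $\sigma$ is at most $C+C\sigma^{3/4}$, which gives hyperexponential stability.

### B. Robustness

Since $X(\hat x/|\hat x|)\perp\hat x$, for $\eta\le|x|/4$ we have $\frac d{dt}|x|\le-\frac{\gamma_0}2|x|+C\eta$. This gives (3).

To prove (4), put $m=\varrho(S)+f$, extended by $m(0)$ to negative times. Then $\dot m\ge-2m$. Write $\ell(t)=\ell(x(t))$.

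The function $\ell$ is concave and homogeneous. So each supergradient $\pi$ at $x$ satisfies $\pi\cdot x=\ell(x)$, $\pi\cdot\hat x\ge\ell(\hat x)$ and $|\pi|\le2$. With $\gamma=\gamma(\hat x)$, it follows that
$$\dot\ell\le a\ell-(a+\gamma)\ell(\hat x)+\tfrac\gamma4\big(|\ell(\hat x)|+\varrho(|\hat x|)\big)+2\varepsilon .$$
Considering the two signs of $\ell(\hat x)$ separately gives
$$\dot\ell\le a\ell-(4|a|+10)\,\ell(t_d)^++C\,\ell(t_d)^-+Cm .\tag{20}$$

Let $H=\ell^-+m$. For small $\tau$ we have $H(t)>H(t_1)/4$ whenever $t_1\le t\le t_1+\tau$. Indeed, $m(0)\le H\le3m(0)$ at nonpositive times. Before a first failure, (20) gives $\dot H\ge-CH$, which rules the failure out. Consequently, wherever $\ell>0$,
$$\dot\ell\le|a|\ell-(4|a|+10)\,\ell(t_d)^++C_3m.\tag{21}$$

We claim that $\ell<Lm$ for $L=2C_3+5$. Otherwise let $t_*$ be the first time of equality, and put $m_*=m(t_*)$. For small $\tau$, on $[(t_*-2\tau)^+,t_*]$ we have $m\le2m_*$. There (21) gives $\dot\ell\le(2|a|+1)Lm_*$ wherever $\ell>0$. So $\ell\ge Lm_*/2$ on this interval, again for small $\tau$.

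Since $\ell(0)\le m(0)$, the interval does not contain $0$. Applying (21) on $[t_*-\tau,t_*]$ now gives
$$\dot\ell\le-4Lm_*\le L\dot m,$$
which contradicts the definition of $t_*$.

Thus $\ell(\hat x)^+\le C(\varrho(S)+f)$. By (19) and $\omega(\varrho(S))\le CS$, estimate (4) holds. Lemma 1 completes the proof of Theorem 1. ∎

## VII. Conclusions

A controllable linear system admits a continuous static finite-time stabilizer with a positive delay margin if and only if its order is at least two. The same criterion holds for hyperexponential stabilizers. Giving up finite-time convergence therefore does not enlarge the class of controllable plants for which such a margin is possible. What must be given up is continuity of the settling time at the origin.

The construction does not provide a tuning procedure or a useful numerical value of $\tau_0$. It also leaves open whether the settling time can be made locally bounded for every plant of order at least two, in particular for the triple integrator.
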